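\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\cov}{\mathbf{cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\wh}{\widehat}

\title{\Large\bf Conditional Variance of Output Energy and a Riccati Solution
of the Quadro-Quartic Gaussian Control Problem over Causal Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with output feedback control of a linear stochastic plant of
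order $n$ under the linear quadro-quartic Gaussian (LQQG) criterion, a weighted
sum of the mean and the variance of the output energy per unit time. Vladimirov
and Petersen found necessary conditions of optimality among linear controllers
of order $n$. We solve the problem over all causal controllers, linear or not,
which keep the fourth moments of the state and control bounded. The plant
satisfies the standard assumptions of linear quadratic Gaussian (LQG) control,
and its Kalman filter starts in steady state. The minimum, a necessary and
sufficient condition of optimality, and an optimal controller with $2n+1$ states
and one time-varying parameter are obtained from two Riccati equations and
Lyapunov equations, solved one after another. Suppose the variance has a
positive weight and the output of the LQG loop is not independent of the
observations. Then linear time invariant controllers of all orders miss the
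minimum by a margin which we bound explicitly, and the smallest transient excess
cost of a controller over horizons up to $T$ has exact order $T^{1/2}$ or
$T^{2/3}$, according to an algebraic test.
\end{abstract}

%==============================================================================
\section{Introduction}
%==============================================================================

This paper deals with a linear plant which is driven by a Wiener process and
controlled on the basis of noisy measurements. Performance over the time
interval $[0,T]$ is measured by the \emph{output energy} $\cE_T$, the squared
$L^2$-norm of the controlled output. LQG control minimizes the growth rate of
the mean of this random variable and takes no account of its spread.

Vladimirov and Petersen \cite{VP} proposed to minimize the growth rate of
$\bE\cE_T+\theta\var(\cE_T)/4$, which consists of the first two terms of the
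risk-sensitive cost. They showed that, for a stable linear time invariant (LTI)
closed-loop system $F$, this rate is the quadro-quartic functional
$\|F\|_2^2+\theta\|F\|_4^4/2$. Their main result \cite[Theorem~2]{VP} concerns
LTI controllers of the same order $n$ as the plant. If such a controller is
optimal in its class and has a minimal realization, then its input and output
matrices satisfy two equations involving the solutions of four Lyapunov
equations, which themselves depend on the controller. These conditions are only
necessary, and the homotopy proposed for solving them presupposes a smooth
branch of local minima. The sequel \cite{VP2} is devoted to evaluating such
costs for a given system.

The present paper removes the restrictions of linearity, time invariance and
fixed order, and finds the global minimum of the same criterion. We work under
the standard LQG assumptions, with the Kalman filter in steady state, and
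require the controller to keep the fourth moments of the state and control
bounded. The variance of $\cE_T$ splits into the variance of its conditional
mean, given the observations, and the average conditional variance. The second
part is a quadratic cost for a linear filter of order $2n$, and leads to a
Riccati equation which is solvable for every $\theta\geqslant0$
(Theorem~\ref{th:dec}). The first part can be reduced to $o(T)$, at no cost per
unit time, by a weak nonlinear feedback from one more scalar state. This gives
the minimum, a characterization of all optimal controls and an explicit optimal
controller (Theorem~\ref{th:main}, the main result).

Two further results hold for $\theta>0$, except when the output of the LQG loop
is independent of the observations. LTI controllers of all orders, including
those of \cite{VP}, stay a positive distance away from the minimum
(Theorem~\ref{th:lin}). For small $\theta$, they improve on the LQG controller
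by $O(\theta^2)$, while the optimal controller improves on it by an amount of
order $\theta$. Also, the transient excess cost of our controller, which is
$O(T^{1/2})$ or $O(T^{2/3})$, has the smallest order that one controller can
maintain over all horizons (Theorem~\ref{th:low}).

Control of the variance of a quadratic cost goes back to Sain \cite{Sain}, and
the quadratic structure of its cumulants was studied by Liberty and Hartwig
\cite{LH}. More recent work treats one-step predictive variances \cite{TKRP},
ergodic risk constraints for linear state feedback \cite{TL}, and the variance
of the return in distributional linear quadratic regulation \cite{TWG}. Several
of our ingredients are known. Integrals of quadratic functions of a linear
Gaussian state have finite-dimensional filters \cite{MW,EK,CEK}, and
Lemma~\ref{lem:filter} is a version of this fact for controlled systems. The
splitting of a variance by conditioning on the observations is used for terminal
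states in, for example, \cite{LS}. Knowledge of the accumulated reward is known
to improve mean-variance performance in Markov decision processes \cite{MT}, and
feedback from the accumulated charge was used in \cite{Brandes} to stop the
growth of its fluctuations. The contribution here is the exact solution of the
output feedback problem and the bounds which accompany it.

We do not solve the fixed-order equations of \cite{VP}. We also note that the
variance penalizes deviations of both signs, and the optimal controller
accordingly spends extra energy after a favourable run of the noise.

%==============================================================================
\section{Quadro-quartic control problem for causal controllers}\label{sec:problem}
%==============================================================================

The plant has an $n$-dimensional state $x$, a control $u$, a controlled output
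$z$ and an observation $y$, and is driven by a standard Wiener process $w$:
\begin{equation}\label{plant}
 \rd x_t=(Ax_t+B_2u_t)\rd t+B_1\rd w_t,\qquad
 z_t=C_1x_t+D_{12}u_t,\qquad
 \rd y_t=C_2x_t\rd t+D_{21}\rd w_t .
\end{equation}
The following assumptions are in force throughout. They are the usual conditions
for the existence of the LQG controller \cite[Chapter~14]{ZDG}.
\begin{itemize}
\item[(A1)] $D_{12}$ has full column rank and $D_{21}$ has full row rank. After
invertible transformations of $u$ and $y$, we take $D_{12}^\rT D_{12}=I$ and
$D_{21}D_{21}^\rT=I$.
\item[(A2)] $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.
\item[(A3)] For all $\omega\in\mR$, the matrices
$\left[\begin{smallmatrix}A-i\omega I&B_2\\C_1&D_{12}\end{smallmatrix}\right]$
and
$\left[\begin{smallmatrix}A-i\omega I&B_1\\C_2&D_{21}\end{smallmatrix}\right]$
have full column rank and full row rank, respectively.
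\end{itemize}
The filtering Riccati equation
\begin{equation}\label{P}
 AP+PA^\rT+B_1B_1^\rT=LL^\rT,\qquad L:=PC_2^\rT+B_1D_{21}^\rT,
\end{equation}
then has a solution $P\succcurlyeq0$ for which $A_e:=A-LC_2$ is Hurwitz. With
$B_e:=B_1-LD_{21}$, it satisfies
\begin{equation}\label{Pid}
 A_eP+PA_e^\rT+B_eB_e^\rT=0,\qquad B_eD_{21}^\rT=-PC_2^\rT .
\end{equation}
We assume that $x_0$ is Gaussian with zero mean and covariance $P$, and is
independent of $w$. The error $e$ and the innovation $\nu$ of the Kalman filter
are given by
\[
 \rd e_t=A_ee_t\rd t+B_e\rd w_t,\quad e_0=x_0,\qquad
 \rd\nu_t=C_2e_t\rd t+D_{21}\rd w_t,\quad \nu_0=0,
\]
and do not depend on the control. By the Kalman--Bucy theory, $\nu$ is a
standard Wiener process, it generates the same filtration as the observation of
the uncontrolled plant, and $e_t$ is independent of
$(\nu_\tau)_{\tau\leqslant t}$. The estimate $\xi:=x-e$ satisfies
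\begin{equation}\label{xi}
 \rd\xi_t=(A\xi_t+B_2u_t)\rd t+L\rd\nu_t,\qquad \xi_0=0,\qquad
 \rd\nu_t=\rd y_t-C_2\xi_t\rd t ,
\end{equation}
and $z_t=\zeta_t+C_1e_t$, where $\zeta_t:=C_1\xi_t+D_{12}u_t$.

Let $\cY_t$ be the completed $\sigma$-algebra generated by
$(\nu_\tau)_{\tau\leqslant t}$ and by a $\sigma$-algebra, independent of
$(x_0,w)$, which allows for randomization. A control is called
\emph{admissible} if it is progressively measurable with respect to $(\cY_t)$
and
\begin{equation}\label{adm}
 \sup_{t\geqslant0}\bE(|x_t|^4+|u_t|^4)<+\infty .
\end{equation}
The first requirement is the usual strong formulation of a well-posed causal
feedback from $y$. The second takes the place of internal stability. For
$\theta\geqslant0$, the problem is to minimize
\begin{equation}\label{J}
 J_\theta(u):=\limsup_{T\to+\infty}\frac1T
 \Big(\bE\cE_T+\frac\theta4\var(\cE_T)\Big),\qquad
 \cE_T:=\int_0^T|z_t|^2\rd t,
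\end{equation}
over admissible controls.

By an \emph{LTI controller} we mean a strictly proper, internally stabilizing
one of any finite order, with zero initial state. It produces an admissible
control. Its closed-loop output differs from a stationary Gaussian process by an
exponentially decaying term, so that \cite[Lemma~1]{VP} gives
\begin{equation}\label{QQ}
 J_\theta(u)=\bQ_\theta(F):=\|F\|_2^2+\frac\theta2\|F\|_4^4,\qquad
 \|F\|_{2k}^{2k}:=\frac1{2\pi}\int_\mR\Tr((FF^*)^k)\rd\omega,
\end{equation}
where $F$ is the frequency response from $w$ to $z$. Thus, (\ref{J}) restricted
to LTI controllers of order $n$ is the problem of \cite{VP}. The norms in
(\ref{QQ}) will also be applied to noncausal frequency responses.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{L^k}$ for the
$L^k$-norm of a random vector. The relation $\lesssim$ is an inequality up to a
positive constant factor. Such constants, and those in $O(\cdot)$, do not depend
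on time. Unless stated otherwise, they may depend on the plant, on $\theta$ and
on the control.

%==============================================================================
\section{Conditional mean and variance of output energy}
%==============================================================================

Let $\Phi$ be the solution of the Lyapunov equation
\begin{equation}\label{Phi}
 A_e\Phi+\Phi A_e^\rT+PC_1^\rT C_1P=0 .
\end{equation}
In the terminology of \cite{VP}, this is the controllability Schattenian of the
error system $(A_e,B_e,C_1)$. It does not depend on the controller. We
supplement the Kalman filter with an $\mR^n$-valued process $\eta$ and a scalar
process $r$, both starting at zero:
\begin{align}
 \rd\eta_t&=(A_e\eta_t+PC_1^\rT\zeta_t)\rd t+\Phi C_2^\rT\rd\nu_t,\label{eta}\\
 \rd r_t&=(|\zeta_t|^2+\Tr(C_1PC_1^\rT))\rd t+2\eta_t^\rT C_2^\rT\rd\nu_t .
 \label{r}
\end{align}
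By (\ref{adm}) and the stability of $A_e$, the processes $\xi$, $\zeta$, $\eta$
are bounded in $L^4$. Also, $\bE r_T=\bE\cE_T$.

\begin{lemma}\label{lem:filter}
For any admissible control, the conditional mean
$\wh\cE_T:=\bE(\cE_T\mid\cY_T)$ satisfies $\|\wh\cE_T-r_T\|_{L^2}=O(1)$, and
\begin{equation}\label{var}
 \var(\cE_T)=\var(\wh\cE_T)
 +4\bE\int_0^T\big(2\zeta_t^\rT C_1\eta_t-|C_2\eta_t|^2
 +\Tr(C_1\Phi C_1^\rT)\big)\rd t+O(1).
\end{equation}
\end{lemma}

\begin{proof}
The processes $e$ and $\nu$ are jointly Gaussian. The vector $e_\tau$ is
independent of the past of $\nu$ and of the future increments of $w$, and
$\bE(e_\sigma e_\tau^\rT)=\re^{A_e(\sigma-\tau)}P$ for $\sigma\geqslant\tau$.
Hence, $e$ is conditionally Gaussian given $\cY_t$, with
\begin{equation}\label{smooth}
 \bE(e_\tau\mid\cY_t)=P\int_\tau^t\re^{A_e^\rT(\sigma-\tau)}C_2^\rT\rd\nu_\sigma,
 \qquad
 \cov(e_t,e_\tau\mid\cY_t)=\re^{A_e(t-\tau)}P,\qquad \tau\leqslant t .
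\end{equation}
Since $\zeta_\tau$ is $\cY_t$-measurable, $(z_\tau)_{\tau\leqslant t}$ is also
conditionally Gaussian, whether or not the control is linear. Put
$\Phi_t:=\int_0^t\re^{A_e\tau}PC_1^\rT C_1P\re^{A_e^\rT\tau}\rd\tau$, and let
$\bar\eta$ solve (\ref{eta}) with $\Phi_t$ in place of $\Phi$.

For jointly Gaussian vectors $e$, $z$ with $\bE e=0$, the Isserlis moment
formula gives $\bE(e|z|^2)=2\cov(e,z)\bE z$ and
$\cov(|C_1e|^2,|z|^2)=2\|C_1\cov(e,z)\|^2$. We apply this conditionally to
$e_t$ and $z_\tau$ and integrate over $\tau$:
\begin{align}
 \bE(e_t\cE_t\mid\cY_t)
 &=2\int_0^t\re^{A_e(t-\tau)}PC_1^\rT
 \big(\zeta_\tau+C_1\bE(e_\tau\mid\cY_t)\big)\rd\tau=2\bar\eta_t,\label{m1}\\
 \cov(|C_1e_t|^2,\cE_t\mid\cY_t)&=2\Tr(C_1\Phi_tC_1^\rT).\label{m2}
\end{align}
The last equality in (\ref{m1}) holds because, by (\ref{smooth}) and the
stochastic Fubini theorem, the term with $\bE(e_\tau\mid\cY_t)$ contributes
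$\int_0^t\re^{A_e(t-\sigma)}\Phi_\sigma C_2^\rT\rd\nu_\sigma$ to the integral.

We now use the innovations method of \cite{FKK}. Let
$p_t:=\bE(|z_t|^2\mid\cY_t)=|\zeta_t|^2+\Tr(C_1PC_1^\rT)$. The process
$\wh\cE_t-\int_0^tp_\tau\rd\tau$ is a square integrable $(\cY_t)$-martingale
starting at zero, and so equals $\int_0^th_\tau^\rT\rd\nu_\tau$ for some $h$.
Let $\chi_t:=\int_0^tf_\tau^\rT\rd\nu_\tau$, with $f$ bounded and
$(\cY_t)$-progressive. Integration by parts, with
$\rd\nu=C_2e\,\rd t+D_{21}\rd w$ in the first case, gives
\[
 \bE(\cE_t\chi_t)=\bE\int_0^t(p_\tau\chi_\tau+\cE_\tau f_\tau^\rT C_2e_\tau)\rd\tau,
 \qquad
 \bE(\wh\cE_t\chi_t)=\bE\int_0^t(p_\tau\chi_\tau+f_\tau^\rT h_\tau)\rd\tau .
\]
The left-hand sides coincide and $f$ is arbitrary, so $h=2C_2\bar\eta$ by
(\ref{m1}). Next, $\bE(\cE_T^2)=2\bE\int_0^T\cE_t|z_t|^2\rd t$ and
$\bE(\wh\cE_T^2)=\bE\int_0^T(2\wh\cE_tp_t+|h_t|^2)\rd t$. Therefore,
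\[
 \var(\cE_T)-\var(\wh\cE_T)
 =\bE\int_0^T\big(2\cov(|z_t|^2,\cE_t\mid\cY_t)-4|C_2\bar\eta_t|^2\big)\rd t,
\]
where the conditional covariance is
$4\zeta_t^\rT C_1\bar\eta_t+2\Tr(C_1\Phi_tC_1^\rT)$ by (\ref{m1}) and
(\ref{m2}).

Thus, both assertions hold without remainders if $(\eta,\Phi)$ is replaced with
$(\bar\eta,\Phi_t)$. The matrix $\Phi-\Phi_t$ and the $L^2$-norm of
$\eta_t-\bar\eta_t=\int_0^t\re^{A_e(t-\sigma)}(\Phi-\Phi_\sigma)C_2^\rT\rd\nu_\sigma$
decay exponentially, so this replacement causes only bounded errors.
\end{proof}

%==============================================================================
\section{Riccati equation and decomposition of the cost}
%==============================================================================

By (\ref{xi}) and (\ref{eta}), the $2n$-dimensional vector $s:=(\xi,\eta)$
satisfies
\begin{equation}\label{s}
 \rd s_t=(\cA s_t+\cB u_t)\rd t+b\,\rd\nu_t,\qquad s_0=0,
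\end{equation}
where
\begin{equation}\label{b}
 \cA:=\begin{bmatrix}A&0\\PC_1^\rT C_1&A_e\end{bmatrix},\qquad
 \cB:=\begin{bmatrix}B_2\\PC_1^\rT D_{12}\end{bmatrix},\qquad
 b:=\begin{bmatrix}L\\\Phi C_2^\rT\end{bmatrix}.
\end{equation}
Lemma~\ref{lem:filter} leads to the quadratic form
\[
 q_\theta(s,u):=|\zeta|^2+\theta(2\zeta^\rT C_1\eta-|C_2\eta|^2),\qquad
 \zeta=C_1\xi+D_{12}u,
\]
and to the following Riccati equation for a symmetric matrix $X_\theta$:
\begin{equation}\label{X}
\begin{gathered}
 \cA^\rT X_\theta+X_\theta\cA+
 \begin{bmatrix}C_1^\rT C_1&\theta C_1^\rT C_1\\
 \theta C_1^\rT C_1&-\theta C_2^\rT C_2\end{bmatrix}=c_\theta^\rT c_\theta,\\
 c_\theta:=-\cB^\rT X_\theta-D_{12}^\rT C_1
 \begin{bmatrix}I&\theta I\end{bmatrix}.
\end{gathered}
\end{equation}
These relations are equivalent to the identity
\begin{equation}\label{square}
 q_\theta(s,u)+2s^\rT X_\theta(\cA s+\cB u)=|u-c_\theta s|^2 .
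\end{equation}
The form $q_\theta$ is in general indefinite, and the solvability of (\ref{X})
will be established in the frequency domain. Let
$R(\omega):=(i\omega I-A_e)^{-1}$, so that $V:=D_{21}+C_2RB_e$ is the frequency
response from $w$ to $\nu$. The first equation in (\ref{Pid}) gives
$RB_eB_e^\rT R^*=RP+PR^*$. Together with the second one, this yields
\begin{equation}\label{V}
 VV^*=I,\qquad VB_e^\rT R^*=C_2RP .
\end{equation}

\begin{lemma}\label{lem:ric}
For every $\theta\geqslant0$, equation (\ref{X}) has a unique symmetric solution
for which $\cA_\theta:=\cA+\cB c_\theta$ is Hurwitz. If complex vectors $s$, $u$
satisfy
\begin{equation}\label{freq}
 i\omega s=\cA s+\cB u
\end{equation}
for some $\omega\in\mR$, then $|C_1\xi+D_{12}u|\leqslant|u-c_\theta s|$.
\end{lemma}

\begin{proof}
We use the frequency theorem \cite{Yak} (see also \cite[Chapter~13]{ZDG}) in the
following form. Let $(\cA,\cB)$ be stabilizable, and let $q$ be a real quadratic
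form with $q(0,u)=|u|^2$. Suppose its Hermitian extension is positive on all
nonzero solutions of (\ref{freq}), for all real $\omega$. Then there is a unique
pair $X=X^\rT$, $c$ such that $q(s,u)+2s^\rT X(\cA s+\cB u)=|u-cs|^2$ and
$\cA+\cB c$ is Hurwitz.

A feedback from $\xi$ which stabilizes $(A,B_2)$ also stabilizes $(\cA,\cB)$,
since $A_e$ is Hurwitz. If (\ref{freq}) holds, then $\eta=RPf$ with
$f:=C_1^\rT\zeta$, and (\ref{V}) gives
\[
 2\operatorname{Re}(\zeta^*C_1\eta)-|C_2\eta|^2
 =|B_e^\rT R^*f|^2-|VB_e^\rT R^*f|^2\geqslant0 .
\]
Hence, $q_\theta(s,u)\geqslant|\zeta|^2$. If $\zeta=0$, then $\eta=0$, and
$\xi=0$, $u=0$ by (A3). The frequency theorem therefore applies. Finally, under
(\ref{freq}), the Hermitian extension of (\ref{square}) reads
$q_\theta(s,u)=|u-c_\theta s|^2$, which proves the inequality.
\end{proof}

We define the candidate for the minimum, and the \emph{transient excess cost} of
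a control, by
\begin{equation}\label{Jstar}
 J_\theta^*:=\Tr\big(C_1(P+\theta\Phi)C_1^\rT\big)+\Tr(b^\rT X_\theta b),\qquad
 \Delta_T:=\bE\cE_T+\frac\theta4\var(\cE_T)-TJ_\theta^* .
\end{equation}

\begin{theorem}\label{th:dec}
Under the assumptions of Section~\ref{sec:problem}, for any $\theta\geqslant0$
and any admissible control,
\begin{equation}\label{dec}
 \Delta_T=\bE\int_0^T|u_t-c_\theta s_t|^2\rd t+\frac\theta4\var(\wh\cE_T)+O(1).
\end{equation}
In particular, $J_\theta(u)\geqslant J_\theta^*$.
\end{theorem}

\begin{proof}
By (\ref{var}) and $\bE\cE_T=\bE r_T$,
\[
 \bE\cE_T+\frac\theta4\big(\var(\cE_T)-\var(\wh\cE_T)\big)
 =\bE\int_0^Tq_\theta(s_t,u_t)\rd t
 +T\Tr\big(C_1(P+\theta\Phi)C_1^\rT\big)+O(1).
\]
The Ito formula and (\ref{square}) show that the expected integral on the right
equals
\[
 \bE\int_0^T|u_t-c_\theta s_t|^2\rd t+T\Tr(b^\rT X_\theta b)
 -\bE(s_T^\rT X_\theta s_T),
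\]
and the last term is bounded.
\end{proof}

The first term in (\ref{dec}) vanishes for $u=c_\theta s$. By (\ref{xi}), this
control is generated from $y$ by the controller of order $2n$ with the
realization
\begin{equation}\label{K}
 K_\theta:=(a_\theta,b,c_\theta),\qquad
 a_\theta:=\cA_\theta-b\begin{bmatrix}C_2&0\end{bmatrix}.
\end{equation}
It is stabilizing, because in the coordinates $(s,e)$ the closed-loop state
matrix is block triangular with diagonal blocks $\cA_\theta$ and $A_e$. Its
closed-loop system is denoted by $F_\theta$. For $\theta=0$, only the top-left
block of $X_0$ is nonzero, and $K_0$ is a nonminimal realization of the LQG
controller. It remains to suppress the second term in (\ref{dec}) by a small
perturbation of $K_\theta$.

%==============================================================================
\section{Energy balance and its sensitivity to control}
%==============================================================================

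Let $\cC_\theta:=\begin{bmatrix}C_1&0\end{bmatrix}+D_{12}c_\theta$, and let
$\Pi_\theta$, $Y_\theta$ be the Gramians of $(\cA_\theta,b,\cC_\theta)$:
\begin{equation}\label{gram}
 \cA_\theta\Pi_\theta+\Pi_\theta\cA_\theta^\rT+bb^\rT=0,\qquad
 \cA_\theta^\rT Y_\theta+Y_\theta\cA_\theta+\cC_\theta^\rT\cC_\theta=0 .
\end{equation}
We associate with them
\begin{align*}
 \mu_\theta&:=\Tr(C_1PC_1^\rT)+\Tr(b^\rT Y_\theta b)=\|F_\theta\|_2^2,&
 \Lambda_\theta&:=Y_\theta b+\begin{bmatrix}0\\C_2^\rT\end{bmatrix},\\
 G_\theta&:=\cB^\rT Y_\theta+D_{12}^\rT\cC_\theta,&
 g_\theta&:=\Tr(G_\theta\Pi_\theta G_\theta^\rT).
\end{align*}
Substitution of $u=c_0s$ into (\ref{square}) shows that $Y_0=X_0$. Hence,
$G_0=0$ and $\mu_0=J_0^*$ is the LQG cost.

For an admissible control, let $\delta_t:=u_t-c_\theta s_t$, and define the
\emph{energy balance} $\rho_t:=r_t+s_t^\rT Y_\theta s_t-\mu_\theta t$. By
(\ref{r}), (\ref{s}), (\ref{gram}) and the Ito formula,
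\begin{equation}\label{rho}
 \rd\rho_t=(|\delta_t|^2+2\delta_t^\rT G_\theta s_t)\rd t
 +2s_t^\rT\Lambda_\theta\rd\nu_t,\qquad\rho_0=0 .
\end{equation}
Since $s$ is bounded in $L^4$, Lemma~\ref{lem:filter} gives
\begin{equation}\label{rhoE}
 \bE\cE_T=\mu_\theta T+\bE\rho_T+O(1),\qquad
 \var(\wh\cE_T)^{1/2}=\var(\rho_T)^{1/2}+O(1).
\end{equation}
We will also use the splitting $s=s^\circ+s^\delta$ into the responses to the
noise and to $\delta$:
\begin{equation}\label{split}
 \rd s_t^\circ=\cA_\theta s_t^\circ\rd t+b\,\rd\nu_t,\qquad
 \dot s_t^\delta=\cA_\theta s_t^\delta+\cB\delta_t,\qquad
 \int_0^T|s_t^\delta|^2\rd t\lesssim\int_0^T|\delta_t|^2\rd t .
\end{equation}
Both responses start at zero. The inequality holds pathwise, with a constant
independent of the control, because $\cA_\theta$ is Hurwitz. The covariance
matrix of $s_t^\circ$ increases to $\Pi_\theta$ exponentially fast.

\begin{lemma}\label{lem:cases}
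For any $\theta\geqslant0$, we have $\mu_\theta\geqslant\mu_0$, with equality if
and only if $g_\theta=0$. If $g_\theta=0$, then $G_\theta s^\circ=0$ and
\begin{equation}\label{equiv}
 \int_0^T|\delta_t|^2\rd t\lesssim\int_0^T|u_t-c_0s_t|^2\rd t,
\end{equation}
with a constant independent of the control.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:dec} with zero weight, every admissible control has
$\bE\cE_T\geqslant\mu_0T-O(1)$. The same theorem, applied to $u=c_\theta s$,
gives
\begin{equation}\label{mudiff}
 \mu_\theta-\mu_0=\Tr\big((c_\theta-c_0)\Pi_\theta(c_\theta-c_0)^\rT\big)
 \geqslant0 .
\end{equation}
Suppose $g_\theta>0$. By (\ref{rho})--(\ref{split}), the admissible control with
$\delta=-\varepsilon G_\theta s^\circ$ has the mean energy rate
$\mu_\theta-2\varepsilon g_\theta+O(\varepsilon^2)$ as $\varepsilon\to0$. This
rate is at least $\mu_0$, so $\mu_\theta>\mu_0$.

Suppose $g_\theta=0$. Then $G_\theta s^\circ=0$. Differentiation of
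$(s_t^\delta)^\rT Y_\theta s_t^\delta$ shows that the integral of the drift in
(\ref{rho}) over $[0,T]$ is
\[
 \int_0^T|\cC_\theta s_t^\delta+D_{12}\delta_t|^2\rd t
 +(s_T^\delta)^\rT Y_\theta s_T^\delta\geqslant0 .
\]
For $u=c_0s$, this and (\ref{rhoE}) give $\mu_0\geqslant\mu_\theta$. Now
(\ref{mudiff}) implies $(c_\theta-c_0)s^\circ=0$, whence
$\cA_\theta s^\circ=\cA_0s^\circ$. Therefore, for any control,
\[
 \dot s^\delta=\cA_0s^\delta+\cB(u-c_0s),\qquad
 \delta=(u-c_0s)-(c_\theta-c_0)s^\delta ,
\]
and (\ref{equiv}) follows because $\cA_0$ is Hurwitz.
\end{proof}

We refer to $g_\theta>0$ as the \emph{interior case} and to $g_\theta=0$ as the
\emph{boundary case}. In the interior case, a small perturbation of $K_\theta$
can move the mean energy rate in either direction. In the boundary case, it can
only increase this rate.

%==============================================================================
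\section{Optimal controller}
%==============================================================================

Let $\ell_t\geqslant1$ be a deterministic, continuous and nondecreasing function
of time. The controller consists of the filter (\ref{s}), driven by
$\rd\nu_t=\rd y_t-C_2\xi_t\rd t$, and one more scalar state $\psi$ with
$\psi_0=0$. Put
\[
 \alpha_t:=\ell_t^{-1}\tanh(\psi_t/\ell_t).
\]
In the interior case, we set
\begin{equation}\label{int}
 u_t=(c_\theta-\alpha_tG_\theta)s_t,\qquad
 \rd\psi_t=-\alpha_t(2-\alpha_t)|G_\theta s_t|^2\rd t
 +2s_t^\rT\Lambda_\theta\rd\nu_t .
\end{equation}
In the boundary case, we fix a unit vector $\bar u$ in the control space and set
\begin{equation}\label{bnd}
 u_t=c_0s_t+(\ell_t^{-1}-\alpha_t)^{1/2}\,\bar u,\qquad
 \rd\psi_t=-\alpha_t\rd t+2s_t^\rT\Lambda_0\rd\nu_t .
\end{equation}
Comparison with (\ref{rho}) shows that $\psi=\rho$ in (\ref{int}). In
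(\ref{bnd}), since $G_0=0$, the process $\psi_t+\int_0^t\ell_\tau^{-1}\rd\tau$
is the energy balance which corresponds to $\theta=0$.

\begin{lemma}\label{lem:loop}
There is $\ell_*\geqslant1$, depending only on the plant and $\theta$, with the
following property. If $\ell_0\geqslant\ell_*$, then the closed-loop equations
have a unique strong solution for all $t\geqslant0$, the control is admissible,
and
\[
 \|s_t\|_{L^k}\lesssim1\quad(k\geqslant1),\qquad
 \|\psi_t\|_{L^2}\lesssim\ell_t ,
\]
with constants independent of the function $\ell$.
\end{lemma}

\begin{proof}
The equations for $(s,\psi)$ are driven by $\nu$ and have locally Lipschitz
coefficients. Let $\Omega\succ0$ solve
$\cA_\theta^\rT\Omega+\Omega\cA_\theta=-2I$, with $\cA_0$ in place of
$\cA_\theta$ in the boundary case. Since $|\alpha_t|\leqslant1/\ell_*$, for
large $\ell_*$ we have
\[
 2s_t^\rT\Omega(\cA s_t+\cB u_t)\leqslant-|s_t|^2+1 .
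\]
For each integer $k\geqslant1$, the Ito drift of $(s^\rT\Omega s)^k$ is
therefore at most $\kappa'-\kappa(s^\rT\Omega s)^k$, with positive constants
$\kappa$, $\kappa'$ independent of $\ell$. The right-hand side of the equation
for $\psi$ has coefficients bounded in terms of $s$ alone. Localization and the
Gronwall lemma now exclude explosion and give the moment bounds for $s$. These
imply (\ref{adm}). They also show, through (\ref{s}), that the supremum of $|s|$
over a unit time interval has moments of all orders, bounded uniformly over the
intervals.

We estimate $\psi$ by a last exit argument of the kind used in queueing theory.
Consider the interior case first. Let
$\varepsilon:=g_\theta/(2\Tr\Pi_\theta)$, and let $H$ solve
\[
 \cA_\theta^\rT H+H\cA_\theta+G_\theta^\rT G_\theta=\varepsilon I .
\]
Then $\Tr(b^\rT Hb)=g_\theta-\varepsilon\Tr\Pi_\theta=g_\theta/2$. The process
$N_t:=s_t^\rT Hs_t-2\int_0^ts_\tau^\rT Hb\,\rd\nu_\tau$ satisfies
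\[
 \dot N_t=-|G_\theta s_t|^2+\varepsilon|s_t|^2
 -2\alpha_ts_t^\rT H\cB G_\theta s_t+g_\theta/2 .
\]
We enlarge $\ell_*$ so that $2\|H\cB G_\theta\|\leqslant\varepsilon\ell_*$. Then
\begin{equation}\label{exc}
 \int_\tau^t|G_\theta s_\sigma|^2\rd\sigma
 \geqslant g_\theta(t-\tau)/2-|N_t-N_\tau|,\qquad 0\leqslant\tau\leqslant t .
\end{equation}
Let $M$ be the martingale part of $\psi$. For a fixed $t$, put
\[
 \Theta_h:=\sup_{\max(t-h,0)\leqslant\tau\leqslant t}
 (|M_t-M_\tau|+|N_t-N_\tau|),\qquad h\geqslant0 .
\]
Then $\|\Theta_h\|_{L^6}\lesssim\sqrt h$ for $h\geqslant1$. For the stochastic
integrals, this follows from the Burkholder--Davis--Gundy inequality. For the
term $s^\rT Hs$, a covering by unit intervals gives the smaller bound
$O(h^{1/6})$.

Consider a sample path with $|\psi_t|>\ell_t$, and let $\tau$ be the last time
before $t$ at which $|\psi_\tau|=\ell_t$. For $\sigma\in[\tau,t]$, we have
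$|\psi_\sigma|\geqslant\ell_t\geqslant\ell_\sigma$. Hence, $\alpha_\sigma$ has
the sign of $\psi_t$, and
$|\alpha_\sigma|\geqslant\tanh(1)/\ell_\sigma\geqslant1/(2\ell_t)$. Also,
$2-\alpha_\sigma\geqslant1$. By (\ref{int}) and (\ref{exc}),
\[
 |\psi_t|\leqslant\ell_t+|M_t-M_\tau|
 -\frac1{2\ell_t}\int_\tau^t|G_\theta s_\sigma|^2\rd\sigma
 \leqslant\ell_t+\sup_{h\geqslant0}
 \Big(\Theta_h-\frac{g_\theta h}{4\ell_t}\Big).
\]
The supremum is nonnegative, so the final bound holds on all sample paths.
Lemma~\ref{lem:max} of the Appendix gives $\|\psi_t\|_{L^2}\lesssim\ell_t$. In
the boundary case, the same argument applies to (\ref{bnd}), with $N=0$ and with
$|G_\theta s|^2$ and $g_\theta/2$ both replaced by $1$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose (A1)--(A3) hold, $x_0$ is as in Section~\ref{sec:problem}, and
$\theta>0$.
\begin{enumerate}
\item[(a)] The minimum of (\ref{J}) over all admissible controls exists and
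equals
\[
 J_\theta^*=\Tr\big(C_1(P+\theta\Phi)C_1^\rT\big)+\Tr(b^\rT X_\theta b),
\]
where $P$, $\Phi$, $X_\theta$ are found in turn from (\ref{P}), (\ref{Phi}),
(\ref{X}).
\item[(b)] An admissible control is optimal if and only if, as $T\to+\infty$,
\[
 \bE\int_0^T|u_t-c_\theta s_t|^2\rd t=o(T)\qquad\text{and}\qquad
 \var(\wh\cE_T)=o(T).
\]
\item[(c)] In the interior case, the controller (\ref{int}) with
$\ell_t=\ell_*(1+t)^{1/4}$ is optimal and has $\Delta_T=O(T^{1/2})$. In the
boundary case, the controller (\ref{bnd}) with $\ell_t=\ell_*(1+t)^{1/3}$ is
optimal and has $\Delta_T=O(T^{2/3})$. In both cases,
\begin{equation}\label{rates}
 \bE\cE_T/T\to\mu_\theta,\qquad
 \var(\cE_T)/T\to4(J_\theta^*-\mu_\theta)/\theta .
\end{equation}
\item[(d)] For a constant $\ell\geqslant\ell_*$, these controllers are time
invariant, and $J_\theta(u)-J_\theta^*$ is $O(\ell^{-2})$ in the interior case
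and $O(\ell^{-1})$ in the boundary case, as $\ell\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For both controllers, $\psi$ differs from an energy balance by a deterministic
function. Lemma~\ref{lem:loop} and (\ref{rhoE}) therefore give
$\var(\wh\cE_T)\lesssim\ell_T^2$. In the interior case,
$\bE|\delta_t|^2=\bE(\alpha_t^2|G_\theta s_t|^2)\lesssim\ell_t^{-2}$. In the
boundary case, $|u_t-c_0s_t|^2\leqslant2/\ell_t$, and (\ref{equiv}) applies.
Theorem~\ref{th:dec} now yields, in the respective cases,
\[
 |\Delta_T|\lesssim\int_0^T\ell_t^{-2}\rd t+\ell_T^2,\qquad
 |\Delta_T|\lesssim\int_0^T\ell_t^{-1}\rd t+\ell_T^2 ,
\]
where the factors multiplying the integrals do not depend on $\ell$. This proves
(d) and the bounds in (c). Since $J_\theta\geqslant J_\theta^*$ for all
admissible controls, the controllers in (c) are optimal, and (a) follows.
Assertion (b) then holds because the first two terms in (\ref{dec}) are
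nonnegative.

The first limit in (\ref{rates}) follows from (\ref{rhoE}), because $\bE\psi_T$
and $\int_0^T\ell_t^{-1}\rd t$ are $o(T)$, and $\mu_\theta=\mu_0$ in the
boundary case. The second limit follows from the first and from
$\Delta_T=o(T)$.
\end{proof}

The matrices $b$ and $c_\theta$ in (\ref{b}) and (\ref{X}) play the role of the
observation-state and state-feedback matrices of \cite[Theorem~2]{VP}. Here they
are computed directly from the plant, and $b$ does not depend on $\theta$. The
theorem also solves a constrained problem. By (\ref{dec}), an admissible control
with $\limsup\bE\cE_T/T\leqslant\mu_\theta$ cannot have a smaller variance rate
than that in (\ref{rates}).

%==============================================================================
\section{Performance loss of linear controllers}
%==============================================================================

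Let $J_\theta^{\rm lin}$ be the infimum of $\bQ_\theta(F)$ over LTI controllers
of all finite orders. Under such a controller, $\xi$ and the controller state
form a stable system driven by $\nu$; see (\ref{xi}). Let $Z$ be its frequency
response from $\nu$ to $\zeta$. Then $F=ZV+C_1RB_e$, and by (\ref{V}),
\begin{equation}\label{Gamma}
 \Gamma:=FV^*=Z+C_1PR^*C_2^\rT,\qquad FF^*=\Gamma\Gamma^*+S,
\end{equation}
where $S:=C_1RB_e(I-V^*V)B_e^\rT R^*C_1^\rT\succcurlyeq0$ does not depend on the
controller. The function $\Gamma$ is the cross-spectral density of the output
and the innovation. We write $\Gamma_\theta:=F_\theta V^*$ and call the plant
\emph{degenerate} if $\Gamma_0=0$. This means that the steady-state output of
the LQG loop is independent of the entire observation record.

\begin{theorem}\label{th:lin}
Under the assumptions of Theorem~\ref{th:main},
\begin{equation}\label{gap}
 \max_{0\leqslant\vartheta\leqslant\theta}
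 \Big(\frac\vartheta2\|\Gamma_\theta\|_4^4-\vartheta^2\|\Gamma_\theta\|_6^6\Big)
 \leqslant J_\theta^{\rm lin}-J_\theta^*
 \leqslant\frac\theta2\|\Gamma_\theta\|_4^4
 =\theta\Tr(\Lambda_\theta^\rT\Pi_\theta\Lambda_\theta).
\end{equation}
If the plant is not degenerate, then $\Gamma_\theta\neq0$ and
$J_\theta^{\rm lin}>J_\theta^*$. If it is degenerate, then the LQG controller is
optimal for every $\theta$.
\end{theorem}

\begin{proof}
Fix an LTI controller, and extend $\nu$ to negative times by an independent
Wiener process. Let $\wh z$ be the stationary Gaussian process obtained from
$\nu$ by the noncausal filter $\Gamma$. By (\ref{smooth}) and (\ref{Gamma}),
for some $\kappa>0$,
\[
 \|\bE(z_t\mid\cY_T)-\wh z_t\|_{L^4}\lesssim\re^{-\kappa t}+\re^{-\kappa(T-t)},
 \qquad0\leqslant t\leqslant T .
\]
The conditional covariance of $z_t$ is deterministic. Hence, $\wh\cE_T$ differs
from $\int_0^T|\wh z_t|^2\rd t$ by a deterministic term and a term bounded in
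$L^2$. If $\Sigma_t$ is the covariance function of $\wh z$, this integral has
the variance $2\int_{[0,T]^2}\|\Sigma_{t-\tau}\|^2\rd t\,\rd\tau$. As in
\cite[Lemma~1]{VP}, the Plancherel theorem gives
\begin{equation}\label{varlin}
 \var(\wh\cE_T)/T\to2\|\Gamma\|_4^4 .
\end{equation}
Let $\Xi$ be the frequency response from $\nu$ to $\delta$. Then (\ref{dec})
yields
\begin{equation}\label{Qid}
 \bQ_\theta(F)=J_\theta^*+\|\Xi\|_2^2+\frac\theta2\|\Gamma\|_4^4 .
\end{equation}
For $K_\theta$, we have $\Xi=0$, which proves the upper bound in (\ref{gap}).
For this controller, $\rho$ is a martingale with
$\var(\rho_T)/T\to4\Tr(\Lambda_\theta^\rT\Pi_\theta\Lambda_\theta)$. The
equality in (\ref{gap}) follows from this, (\ref{rhoE}) and (\ref{varlin}).

Now take the difference of the frequency responses from $\nu$ to $(s,u)$ under
the given controller and under $K_\theta$. Its columns satisfy (\ref{freq}), so
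Lemma~\ref{lem:ric} gives $d:=\|\Gamma-\Gamma_\theta\|_2\leqslant\|\Xi\|_2$. The
function $\Gamma\mapsto\Tr((\Gamma\Gamma^*)^2)$ is convex, with the gradient
$4\Gamma\Gamma^*\Gamma$, and
$\|\Gamma_\theta\Gamma_\theta^*\Gamma_\theta\|_2=\|\Gamma_\theta\|_6^3$. Hence,
$\|\Gamma\|_4^4\geqslant\|\Gamma_\theta\|_4^4-4\|\Gamma_\theta\|_6^3d$. For
$0\leqslant\vartheta\leqslant\theta$, it follows from (\ref{Qid}) that
\[
 \bQ_\theta(F)-J_\theta^*
 \geqslant d^2+\frac\vartheta2\|\Gamma_\theta\|_4^4
 -2\vartheta\|\Gamma_\theta\|_6^3d
 \geqslant\frac\vartheta2\|\Gamma_\theta\|_4^4
 -\vartheta^2\|\Gamma_\theta\|_6^6 .
\]
This is the lower bound. It is positive for small $\vartheta>0$ if
$\Gamma_\theta\neq0$.

By (\ref{Gamma}), the difference $\|F\|_2^2-\|\Gamma\|_2^2$ does not depend on
the controller. Since $F_0$ minimizes $\|F\|_2$, we have
$\|\Gamma_\theta\|_2\geqslant\|\Gamma_0\|_2$, so $\Gamma_\theta\neq0$ for a
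nondegenerate plant. If $\Gamma_0=0$, then $S=F_0F_0^*$. The inequality
$\Tr((\Gamma\Gamma^*+S)^2)\geqslant\Tr((\Gamma\Gamma^*)^2)+\Tr(S^2)$ then gives
$J_\theta^*=\bQ_\theta(F_\theta)-\theta\|\Gamma_\theta\|_4^4/2
\geqslant\bQ_\theta(F_0)$, so the LQG controller is optimal.
\end{proof}

Since $\cA_\theta$ is Hurwitz, $X_\theta$ depends smoothly on $\theta$ by the
implicit function theorem. In particular, $\|\Xi\|_2=O(\theta)$ for the LQG
controller, and (\ref{gap}), (\ref{Qid}) imply
\begin{equation}\label{small}
 \bQ_\theta(F_0)-J_\theta^{\rm lin}=O(\theta^2),\qquad
 J_\theta^{\rm lin}-J_\theta^*=\frac\theta2\|\Gamma_0\|_4^4+O(\theta^2),
 \qquad\theta\to0+ .
\end{equation}
Thus, any first-order improvement on the LQG controller requires leaving the LTI
class.

As an example, let $\rd x_t=u_t\rd t+\rd w_t^{(1)}$,
$\rd y_t=x_t\rd t+\rd w_t^{(2)}$ and $z_t=(x_t,u_t)$. Then $P=L=1$, $A_e=-1$,
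$\Phi=1/2$, and the stabilizing solution of (\ref{X}) is
\[
 X_\theta=\begin{bmatrix}k_1&k_2\\k_2&-(\theta+k_2^2)/2\end{bmatrix},\qquad
 k_1:=\sqrt{2+2\sqrt{1+\theta}}-1,\qquad k_2:=\sqrt{1+\theta}-k_1 .
\]
Hence, $c_\theta=-\begin{bmatrix}k_1&k_2\end{bmatrix}$ and
$J_\theta^*=1+\sqrt{1+\theta}+(3\theta-k_2^2)/8$. Furthermore,
$\Lambda_0=(1,1)^\rT$ and
$\Pi_0=\frac18\left[\begin{smallmatrix}4&4\\4&5\end{smallmatrix}\right]$, so
that $\|\Gamma_0\|_4^4=17/4$. By (\ref{small}),
\[
 J_\theta^*=2+\tfrac78\theta+O(\theta^2),\qquad
 J_\theta^{\rm lin}=2+3\theta+O(\theta^2).
\]
Here $c_\theta\neq c_0$ and $\Pi_\theta\succ0$ for small $\theta>0$, so this is
the interior case by (\ref{mudiff}).

The boundary case occurs, for instance, whenever $D_{21}$ is square. Then $V$ is
unitary, and (\ref{Qid}) becomes $\|F\|_2^2=J_\theta^*+\|\Xi\|_2^2$. Therefore,
$J_\theta^*=\mu_\theta=\mu_0$ for all $\theta$, and the optimal controller
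combines the LQG mean with a zero variance rate.

%==============================================================================
\section{Lower bounds for transient excess cost}
%==============================================================================

We now show that the exponents in Theorem~\ref{th:main}(c) cannot be lowered.
The statement concerns one controller evaluated at all horizons up to $T$. It
makes no claim about the best cost at a single prescribed horizon.

\begin{theorem}\label{th:low}
Suppose the assumptions of Theorem~\ref{th:main} hold and the plant is not
degenerate. Then every admissible control satisfies
$\sup_{t\leqslant T}\Delta_t\gtrsim T^{1/2}$ for all large $T$. In the boundary
case, it satisfies $\sup_{t\leqslant T}\Delta_t\gtrsim T^{2/3}$ for all large
$T$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:lin},
$\beta:=\Tr(\Lambda_\theta^\rT\Pi_\theta\Lambda_\theta)>0$. Put
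\[
 \lambda:=1+\bE\int_0^T|\delta_t|^2\rd t+\sup_{t\leqslant T}\var(\rho_t).
\]
By (\ref{dec}) and (\ref{rhoE}), $\lambda\lesssim1+\sup_{t\leqslant T}\Delta_t$,
so it suffices to bound $\lambda$ from below. Let $k\geqslant1$ be a large
constant and $\gamma\in(0,1/k]$ a small constant, both independent of $T$. If
$\lambda>\gamma T$, there is nothing to prove. Otherwise,
$h:=k\lambda\leqslant T$, and $[0,T]$ contains at least $T/(2h)$ nonoverlapping
intervals of length $h$. By (\ref{split}), one of them, $\mathcal I$, satisfies
\begin{equation}\label{eps}
 \varepsilon:=\bE\int_{\mathcal I}(|\delta_t|^2+|s_t^\delta|^2)\rd t
 \lesssim\lambda h/T\leqslant\gamma h,
\end{equation}
with a constant independent of $k$ and $\gamma$. By (\ref{rho}), the increment
of $\rho$ over $\mathcal I$ is $D+M$, where
\[
 D:=\int_{\mathcal I}(|\delta_t|^2+2\delta_t^\rT G_\theta s_t)\rd t,\qquad
 M:=2\int_{\mathcal I}s_t^\rT\Lambda_\theta\rd\nu_t .
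\]
Since $\bE|\Lambda_\theta^\rT s_t^\circ|^2\to\beta$ exponentially fast,
\[
 \bE(M^2)\geqslant2\bE\int_{\mathcal I}|\Lambda_\theta^\rT s_t^\circ|^2\rd t
 -4\|\Lambda_\theta\|^2\varepsilon
 \geqslant2\beta h-O(1)-O(\gamma h)\geqslant\beta h
\]
for large $k$ and small $\gamma$. The Burkholder--Davis--Gundy inequality and
the $L^4$-boundedness of $s$ give $\bE(M^4)\lesssim h^2$. By the H\"older
inequality,
\[
 \bE|M|\geqslant(\bE(M^2))^{3/2}(\bE(M^4))^{-1/2}\geqslant\kappa\sqrt h ,
\]
where $\kappa>0$ does not depend on $k$, $\gamma$ or $T$.

On the other hand, $D+M$ has the mean $\bE D$ and a standard deviation of at
most $2\sqrt\lambda$. Hence, $\bE|M|\leqslant2\sqrt\lambda+2\bE|D|$. We take
$k\geqslant16/\kappa^2$ and obtain $\bE|D|\geqslant\sqrt\lambda$.

With $k$ and $\gamma$ now fixed, (\ref{eps}) gives
$\varepsilon\lesssim\lambda^2/T$. By the Cauchy--Schwarz inequality and
$\lambda\leqslant T$,
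\[
 \sqrt\lambda\leqslant\bE|D|\lesssim\varepsilon+\sqrt{\varepsilon h}
 \lesssim\lambda^{3/2}T^{-1/2},
\]
so that $\lambda\gtrsim T^{1/2}$. In the boundary case,
$G_\theta s=G_\theta s^\delta$ by Lemma~\ref{lem:cases}. Then
$\sqrt\lambda\leqslant\bE|D|\lesssim\varepsilon\lesssim\lambda^2/T$, so that
$\lambda\gtrsim T^{2/3}$.
\end{proof}

%==============================================================================
\begin{thebibliography}{99}
%==============================================================================
\bibitem{Brandes}
T.~Brandes, Feedback control of quantum transport, \emph{Phys. Rev. Lett.},
vol.~105, 060602, 2010.

\bibitem{CEK}
C.~D.~Charalambous, R.~J.~Elliott and V.~Krishnamurthy, Conditional moment
generating functions for integrals and stochastic integrals, \emph{SIAM J.
Control Optim.}, vol.~42, pp.~1578--1603, 2003.

\bibitem{EK}
R.~J.~Elliott and V.~Krishnamurthy, Exact finite-dimensional filters for maximum
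likelihood parameter estimation of continuous-time linear Gaussian systems,
\emph{SIAM J. Control Optim.}, vol.~35, pp.~1908--1923, 1997.

\bibitem{FKK}
M.~Fujisaki, G.~Kallianpur and H.~Kunita, Stochastic differential equations for
the non linear filtering problem, \emph{Osaka J. Math.}, vol.~9, pp.~19--40,
1972.

\bibitem{LH}
S.~R.~Liberty and R.~C.~Hartwig, On the essential quadratic nature of LQG
control-performance measure cumulants, \emph{Information and Control}, vol.~32,
pp.~276--305, 1976.

\bibitem{LS}
J.~Lin and J.~Shi, A partially observed stochastic linear Stackelberg
differential game with Poisson jumps under mean-variance criteria,
arXiv:2601.17362, 2026.

\bibitem{MT}
S.~Mannor and J.~N.~Tsitsiklis, Mean-variance optimization in Markov decision
processes, arXiv:1104.5601, 2011.

\bibitem{MW}
S.~I.~Marcus and A.~S.~Willsky, Algebraic structure and finite dimensional
nonlinear estimation, \emph{SIAM J. Math. Anal.}, vol.~9, pp.~312--327, 1978.

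\bibitem{Sain}
M.~K.~Sain, Control of linear systems according to the minimal variance
criterion: a new approach to the disturbance problem, \emph{IEEE Trans. Automat.
Control}, vol.~11, pp.~118--122, 1966.

\bibitem{TL}
S.~Talebi and N.~Li, Ergodic-risk constrained policy optimization: the linear
quadratic case, arXiv:2503.05878, 2025.

\bibitem{TWG}
R.~Teng, Z.~Wang and Y.~Gao, Exact variance of random return in distributional
LQR and its application to mean-variance optimal control, arXiv:2609.39981,
2026.

\bibitem{TKRP}
A.~Tsiamis, D.~S.~Kalogerias, A.~Ribeiro and G.~J.~Pappas, Linear quadratic
control with risk constraints, arXiv:2112.07564, 2021.

\bibitem{VP}
I.~G.~Vladimirov and I.~R.~Petersen, Hardy-Schatten norms of systems, output
energy cumulants and linear quadro-quartic Gaussian control, arXiv:1208.3815,
2012.

\bibitem{VP2}
I.~G.~Vladimirov and I.~R.~Petersen, Covariance-analytic performance criteria,
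Hardy-Schatten norms and Wick-like ordering of cascaded systems,
arXiv:2204.12519, 2022.

\bibitem{Yak}
V.~A.~Yakubovich, A frequency theorem in control theory, \emph{Siberian Math.
J.}, vol.~14, pp.~265--289, 1973.

\bibitem{ZDG}
K.~Zhou, J.~C.~Doyle and K.~Glover, \emph{Robust and Optimal Control}, Prentice
Hall, 1996.
\end{thebibliography}

%==============================================================================
\appendix
\section{Maximal inequality under a small negative drift}
%==============================================================================

\begin{lemma}\label{lem:max}
Let $(\Theta_h)_{h\geqslant0}$ be a nonnegative nondecreasing process with
$\|\Theta_h\|_{L^6}\leqslant\kappa_0\sqrt h$ for $h\geqslant1$, and let
$\kappa>0$. Then there is $\kappa_1$, depending only on $\kappa_0$ and $\kappa$,
such that
\[
 \Big\|\sup_{h\geqslant0}(\Theta_h-\kappa h/\ell)\Big\|_{L^2}
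 \leqslant\kappa_1\ell,\qquad\ell\geqslant1 .
\]
\end{lemma}

\begin{proof}
We divide the range of $h$ into $[0,\ell^2]$ and the intervals
$[2^j\ell^2,2^{j+1}\ell^2]$, $j\geqslant0$. Since $x-y\leqslant x^3/y^2$ for
$x\geqslant0$ and $y>0$,
\[
 0\leqslant\sup_{h\geqslant0}(\Theta_h-\kappa h/\ell)
 \leqslant\Theta_{\ell^2}
 +\sum_{j\geqslant0}\frac{\Theta_{2^{j+1}\ell^2}^3}{(\kappa2^j\ell)^2}.
\]
The $L^2$-norm of the right-hand side is at most
$\big(\kappa_0+2^{3/2}\kappa_0^3\kappa^{-2}\sum_{j\geqslant0}2^{-j/2}\big)\ell$.
\end{proof}

\end{document}
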